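# The Price of Unknown Clusters in Mixtures of Network Response Regressions: Sharp Thresholds for Cluster Specific Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of network response regressions are fitted to learn which nodes and edges are related to a predictor within each cluster of subjects. This article determines what such inference loses because the clusters are unobserved, for all decision problems at once. Let $n$ be the number of subjects, $d$ the effective dimension of the low-rank, node sparse coefficients, and $\kappa$ the fraction of information about an edge that is lost by hiding the labels.

When $d=o(n)$ and $d^{-1/2}\ll\kappa\ll1$, the true partition is worth $(1+o(1))n\kappa$ subjects. The data can be converted into a correctly partitioned sample by giving up slightly more than this number, and cannot be converted by giving up slightly fewer. For all $d=O(n)$, the mixture is asymptotically equivalent, in Le Cam's sense, to the model with known clusters if and only if $\kappa^2d\to0$. Revealing the partition leaves the posterior asymptotically unchanged under every prior on the parameter class if and only if $\kappa d\to0$.

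For a predictor with positive density at zero, equivalence begins at separation $d^{1/6}$. In comparison, refitting on the most probable clusters needs separation $n^{1/4}$, and exact recovery needs separation $n$.

**Keywords:** Asymptotic equivalence, Brain connectome, Missing information, Network clustering, Post-clustering inference.

## 1 Introduction

Connectome studies record a brain network and a few scalar variables for each subject, and the relationship between them may vary across unobserved groups of subjects. Guha and Guhaniyogi (2021) address this with a Bayesian mixture of network response regressions whose coefficients are low-rank and node sparse. Their aim is to identify, with a measure of uncertainty, the nodes related to a predictor in each cluster. To do so they estimate the partition, hold it fixed, and fit the model again. Their theory concerns the predictive density, so it leaves open whether this or any other procedure can support the inference that known clusters would allow.

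The usual justification for treating estimated clusters as known is that they are exactly right with high probability. In supervised clustering this is rarely available. A subject whose predictor is close to zero reveals almost nothing about its regression coefficient, so errors persist even when the clusters are far apart. The relevant question is how much these errors cost.

This article compares the mixture with an oracle experiment that also reveals the partition. The comparison uses Le Cam's deficiency, so it covers node selection, edge tests, interval estimation and every other problem with bounded loss. We find the number of subjects that the partition is worth, including its leading constant. We then give necessary and sufficient conditions for the two experiments to be equivalent, and for their posteriors to agree. The positive results rest on an explicit transformation of the data, after which any method designed for known clusters keeps its operating characteristics.

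Sharp thresholds for exact recovery of Gaussian mixtures are due to Ndaoud (2022) and Chen and Yang (2021). Lyu and Xia (2022) obtain the optimal clustering error for low-rank mixtures. Exact recovery implies equivalence with the oracle, but needs a squared separation of at least about $8\log n$. We show that the threshold for equivalence is $4\log d$. In grouped panel models, Bonhomme and Manresa (2015) derive oracle limit laws from exact recovery, and Dzemski and Okui (2020) give sufficient conditions that tolerate some misclassification. Zhang *et al.* (2020) construct debiased intervals in sparse mixed regression. These works concern particular estimators. Selective inference (Gao *et al.*, 2024) has a different target, namely the means of the estimated clusters.

The value of labels has also been studied for particular risks (O'Neill, 1978; Castelli and Cover, 1996; Lelarge and Miolane, 2019). Closest in method is the work on the deficiency between two sample sizes of one model (Le Cam, 1974; Axelrod *et al.*, 2024). The latter authors show that $o(n/\sqrt d)$ additional Gaussian observations can be manufactured, and we adapt their argument in one step. To our knowledge, no sharp comparison of labelled and unlabelled experiments in growing dimension was available, even for ordinary Gaussian mixtures.

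Section 2 sets up the model, Section 3 states the results, and Section 4 describes the transformation. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Supervised Clustering of Networks: Model and Oracle Formulation

### 2.1 Notations and Framework

A network on $p$ nodes is represented by its $q=p(p-1)/2$ edge weights. Subjects are independent and follow

$$y_i=\Theta_{c_i}x_i+w_i,\qquad x_i\sim\nu,\quad \mathbb P(c_i=h)=\omega_h,\quad w_i\sim N(0,I_q),\tag{1}$$

where $x_i\in\mathbb R^m$, $c_i$ and $w_i$ are independent. The parameter is the mixing measure $G=\sum_{h=1}^K\omega_h\delta_{\Theta_h}$, and $K$ is unknown. Norms are Euclidean or Frobenius. We write $\mathrm{sep}(G)=\min_{h\ne g}\|\Theta_h-\Theta_g\|$, and $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

Call $G$ *regular* if $K\le H$, all $\omega_h\ge\omega_0$, and $\mathrm{sep}(G)\ge1$. Let $\mathcal C$ consist of the vectors $\gamma1_q+\beta$, where $\gamma\in\mathbb R$ and $\beta$ lists the above-diagonal entries of a symmetric matrix with rank at most $R$ and at most $s$ nonzero rows. This includes both the network coefficients and the auxiliary coefficients of Guha and Guhaniyogi (2021). Let $\mathcal M_n$ be the set of regular $G$ whose atoms have all their columns in $\mathcal C$. The effective dimension is

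$$d=s\{R+\log(ep/s)\}.$$

We assume the following throughout.

**(A1)** The quantities $m$, $H\ge2$, $\omega_0\in(0,1/2]$ and $\nu$ are fixed and known. The law $\nu$ is supported in the unit ball and gives no mass to any proper linear subspace.

**(A2)** $2\le R\le s\le p$, $s\to\infty$ and $d=O(n)$.

Condition (A1) permits an intercept together with continuous predictors. Condition (A2) permits $p\asymp n$ for dense coefficients of bounded rank, and $p\gg n$ for node sparse ones.

The parameter ranges over a nonempty *separation class* $\mathcal G_n\subset\mathcal M_n$. This means that $G'\in\mathcal M_n$ belongs to $\mathcal G_n$ whenever some $G\in\mathcal G_n$ has the same weights and

$$\|(\Theta'_h-\Theta'_g)x\|\ge\|(\Theta_h-\Theta_g)x\|\quad\text{for all }h,g,x.$$

An example is $\{G\in\mathcal M_n:\mathrm{sep}(G)\ge\Delta\}$. Only the impossibility results use this property. The positive results hold for every subset of $\mathcal M_n$.

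### 2.2 The Oracle Experiment and the Missing Information

The experiment $\mathcal U_n$ observes $U_n=(x_i,y_i)_{i\le n}$. The oracle experiment $\mathcal O_n$ observes $O_n=(U_n,\mathcal P_n)$, where $\mathcal P_n$ is the partition induced by the labels. The deficiency (Le Cam, 1986) is

$$\delta(\mathcal U_n,\mathcal O_N)=\inf_{\mathsf K}\sup_{G\in\mathcal G_n}\big\|\mathrm{Law}_G(\mathsf K(U_n))-\mathrm{Law}_G(O_N)\big\|_{TV}\in[0,1],$$

where $\mathsf K$ runs over randomized maps that do not depend on $G$. For every loss with values in $[0,1]$, the risk of any oracle procedure can be matched within $\delta$ without seeing the partition. Since $\mathcal O_n$ contains $\mathcal U_n$, the two are asymptotically equivalent exactly when $\delta(\mathcal U_n,\mathcal O_n)\to0$.

Define

$$\kappa(G)=\max_{(a_1,\dots,a_K)\ne0}\frac{E\,\mathrm{Var}(a_c^\top x\mid x,y)}{E(a_c^\top x)^2},\qquad \kappa_n=\sup_{G\in\mathcal G_n}\kappa(G).\tag{2}$$

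This is the largest fraction of missing information (Dempster *et al.*, 1977) for the coefficients of an edge on which the clusters do not differ. Lemma A.1 shows that

$$\kappa(G)\asymp\max_{h\ne g}E\big[\|x\|^2\,\bar\Phi(\|(\Theta_h-\Theta_g)x\|/2)\big].\tag{3}$$

In particular, $\kappa_n\to0$ exactly when the separation diverges, however slowly.

## 3 Sharp Thresholds for Cluster Specific Inference

### 3.1 Main Results

**Theorem 3.1** *Fix $\eta\in(0,1)$, and let $k=k_n$ be integers with $0\le k\le n/2$.*

*(i) Suppose $\kappa_n\to0$ and $k\to\infty$. Then $\delta(\mathcal U_n,\mathcal O_{n-k})\to0$ in each of two cases: when $n\kappa_n=o(k)$, and when $d=o(n)$ and $k\ge(1+\eta)n\kappa_n$.*

*(ii) Suppose $k\le(1-\eta)n\kappa_n$. If $\kappa_n^2d\to\infty$, then $\delta(\mathcal U_n,\mathcal O_{n-k})\to1$. If $\liminf\kappa_n^2d>0$, then $\liminf\delta(\mathcal U_n,\mathcal O_{n-k})>0$.*

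By part (i), whenever the separation diverges the data can be turned into an oracle sample of $(1-o(1))n$ subjects. The approximation holds in total variation over all $q$ edges jointly. A spike-and-slab analysis run on each cluster of this sample therefore has, up to $o(1)$, the false discovery rate, power and coverage that it has on $n-k$ subjects with known clusters. Part (ii) shows that the cost $n\kappa_n$ cannot be reduced when $\kappa_n^2d$ stays away from zero. In the remaining regime the cost disappears.

**Theorem 3.2** *The experiments $\mathcal U_n$ and $\mathcal O_n$ are asymptotically equivalent if and only if $\kappa_n^2d\to0$.*

The map behind Theorem 3.2 modifies the responses. One may instead want to leave the data untouched and supply only a partition, or to rely on the mixture posterior itself. These two requirements share a stricter threshold.

**Theorem 3.3** *The following are equivalent.*

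*(a) $\kappa_nd\to0$.*

*(b) There is a randomized partition $\tilde{\mathcal P}_n$, computed from $U_n$, such that*

$$\sup_{G\in\mathcal G_n}\|\mathrm{Law}_G(U_n,\tilde{\mathcal P}_n)-\mathrm{Law}_G(U_n,\mathcal P_n)\|_{TV}\to0.$$

*(c) $\sup_\Pi E\|\Pi(\cdot\mid U_n)-\Pi(\cdot\mid U_n,\mathcal P_n)\|_{TV}\to0$. Here $\Pi$ runs over priors on $\mathcal G_n$, and the expectation is under the joint law of $G\sim\Pi$ and the data.*

### 3.2 Thresholds in Terms of Separation

**Corollary 3.4** *Let $m=1$ and $\mathcal G_n=\{G\in\mathcal M_n:\mathrm{sep}(G)\ge\Delta\}$, with $\Delta=\Delta_n\ge1$. Fix $\eta>0$.*

*(i) Suppose $x_*=\operatorname{ess\,inf}|x|>0$. Equivalence holds if $x_*^2\Delta^2\ge(4+\eta)\log d$. The deficiency tends to one if $x_*^2\Delta^2\le(4-\eta)\log d$. The statements of Theorem 3.3 hold if $x_*^2\Delta^2\ge(8+\eta)\log d$ and fail if $x_*^2\Delta^2\le(8-\eta)\log d$.*

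*(ii) Suppose $\nu$ has a density that is continuous and positive at zero. Equivalence holds if and only if $\Delta/d^{1/6}\to\infty$. The statements of Theorem 3.3 hold if and only if $\Delta/d^{1/3}\to\infty$.*

For comparison, consider refitting on the most probable clusters, with the membership probabilities computed from the true $G$. For two clusters, this assignment minimizes the equal-cost loss of Lau and Green (2007) that Guha and Guhaniyogi (2021) use. Its bias is classical (Bryant and Williamson, 1978). Here the bias produces an apparent effect on nodes that have none.

**Proposition 3.5** *Let $m=1$. Take two equally likely clusters whose coefficients $\beta_1,\beta_2$ have disjoint node sets, equal norms and distance $\Delta\ge1$. Let $\hat c_i$ be the most probable label under $G$, and put*

$$Z=\frac{\sum_{\hat c_i=1}x_i\langle y_i,\beta_2\rangle}{\|\beta_2\|\,(\sum_{\hat c_i=1}x_i^2)^{1/2}}.$$

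*With the true labels in place of $\hat c_i$, this statistic is standard normal. With $\hat c_i$, it tends to $-\infty$ in probability if $x_*^2\Delta^2\le(4-\eta)\log n$ in case (i) above, or if $\Delta=o(n^{1/4})$ in case (ii).*

Table 1: Critical separations for one predictor.

| Property | $x_*^2\Delta^2$ in case (i) | Order of $\Delta$ in case (ii) |
|---|---|---|
| Equivalence with the oracle begins | $4\log d$ | $d^{1/6}$ |
| Mixture and oracle posteriors begin to agree | $8\log d$ | $d^{1/3}$ |
| Refitting on most probable clusters fails below | $4\log n$ | $n^{1/4}$ |
| Exact recovery is impossible below | $8\log n$ | $n$ |

Suppose, for example, that the clusters differ by effects of order one on the edges among $s$ nodes, so that $\Delta\asymp s$. In case (ii), even the Bayes classifier with $G$ known makes an expected number of errors of order $n/s$. Yet all statements of Theorem 3.3 hold as soon as $R+\log p=o(s^2)$.

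The network structure enters the proofs only through Lemma A.2 and the prior constructed before Lemma A.7. Replace $\mathcal C$ by $\mathbb R^d$, and that prior by independent signs on all but $Hm$ coordinates. The same proofs then give Theorems 3.1–3.3 for unstructured mixtures with $d\to\infty$ and $d=O(n)$. Ordinary Gaussian mixtures are the case $x\equiv1$.

## 4 Construction of a Synthetic Oracle Sample

A *pilot* consists of a subspace $\mathcal V\subset\mathbb R^q$, with orthogonal projection $P$, and an estimate $\hat G$ of the projected measure $G_{\mathcal V}=\sum_h\omega_h\delta_{P\Theta_h}$. Given a pilot and $N$ further subjects, the following steps produce $N-j$ labelled subjects.

1. Compute $z_i=Py_i$ and the membership probabilities $\hat\pi_i$ of $(x_i,z_i)$ under $\hat G$. Draw $\tilde c_i\sim\hat\pi_i$ independently. Put $\hat v_i=(\hat\pi_{ih}x_i)_h$ and $\tilde v_i=(1\{\tilde c_i=h\}x_i)_h$.

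2. Regress the unused part of the responses on $\hat v_i$:
$$J=\sum_{i\le N}\hat v_i\hat v_i^\top,\qquad T=\sum_{i\le N}(y_i-z_i)\hat v_i^\top J^{-1}.$$

3. Let $\tilde X$ have rows $\tilde v_i^\top$ for $i\le N-j$. Draw centered, jointly Gaussian vectors $\zeta_i$ with
$$\mathrm{Cov}(\zeta_i,\zeta_l)=(I-\tilde XJ^{-1}\tilde X^\top)_{il}\,(I-P).$$
Return $(x_i,\ z_i+T\tilde v_i+\zeta_i,\ \tilde c_i)$ for $i\le N-j$.

The steps require $J\succ0$ and $J\succeq\tilde X^\top\tilde X$. If either fails, the output is arbitrary. The second requirement is where the cost of $N\kappa_n$ subjects arises.

Random label draws go back at least to Bandeen-Roche *et al.* (1997), and Hur *et al.* (2026) use them for conformal inference. To avoid losing the subjects spent on the pilot, we use the two-stage device of Nussbaum (1996). A pilot from the first half transforms the second half. A pilot from the *transformed* second half then transforms the first.

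## 5 Conclusion and Future Work

Cluster specific inference in network mixtures is governed by the missing information $\kappa_n$ and the effective dimension $d$. It can match the oracle while many subjects are misclassified, including at separations where refitting on the most probable clusters reports false effects.

Several limitations remain. The noise is Gaussian with known variance, the number of clusters is bounded, and their weights are bounded below. Condition (A1) excludes a binary predictor combined with an intercept. The steps of Section 4 are linear algebra, but our pilots are not computed in polynomial time. Any estimator satisfying (6) below may replace them. We have not treated $d\gg n$, and we have not determined the exact cost when $d\asymp n$ or when the separation stays bounded.

## A Appendix

Constants $C$ depend only on the quantities in (A1) and on the bound for $d/n$. Uniform statements are proved along an arbitrary sequence $G\in\mathcal G_n$. By passing to subsequences, we may assume that $d=o(n)$ or $d\asymp n$.

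Let $\mathcal D$ be the Hellinger distance, with $\mathcal D^2=\int(\sqrt f-\sqrt{f'})^2$. It dominates total variation, and $\mathcal D^2$ is subadditive over products and at most the Kullback–Leibler divergence. Put

$$\varrho(G,G')=\min_\sigma\max_h\big(|\omega_h-\omega'_{\sigma(h)}|+\|\Theta_h-\Theta'_{\sigma(h)}\|\big),$$

where $\sigma$ runs over permutations, and $\varrho=\infty$ if the numbers of atoms differ.

Write $v=(1\{c=h\}x)_h$ and $\Sigma=Evv^\top$. Then $\|v\|\le1$ and $C^{-1}I\preceq\Sigma\preceq I$. Moreover, $\kappa(G)$ is the least number with $E\,\mathrm{Cov}(v\mid x,y)\preceq\kappa(G)\Sigma$.

By (A1) and compactness of the sphere, for each $\alpha>0$ there is $\epsilon\in(0,1)$ such that every slab $\{x:|u^\top x|<\epsilon\sqrt m\}$ with $\|u\|=1$ has mass at most $\alpha$. Taking $u$ to be a leading right singular vector of a matrix $A$ gives

$$\|Ax\|\ge\epsilon\|A\|\quad\text{outside a slab of }\nu\text{-mass at most }\alpha.\tag{4}$$

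**Lemma A.1** *(a) Let $c$ take finitely many values and $y\mid c\sim N(\mu_c,I)$, with all $\|\mu_h-\mu_g\|\le t$. For every real function $b$ of $c$,*

$$E\,\mathrm{Var}(b\mid y)\ge\exp(-t^2/4)\,\mathrm{Var}(b).$$

*(b) Relation (3) holds for regular $G$. If $\pi$ is the law of $c$ given $(x,y)$, then $E(1-\|\pi\|^2)\to0$ uniformly as $\mathrm{sep}(G)\to\infty$.*

**Proof** (a) Let $f=\sum_h\omega_hf_h$ be the density of $y$. Then

$$E\,\mathrm{Var}(b\mid y)=\sum_{h<g}\omega_h\omega_g(b_h-b_g)^2\int f_hf_g/f.$$

By Cauchy–Schwarz, the integral is at least $(\int\sqrt{f_hf_g})^2=\exp(-\|\mu_h-\mu_g\|^2/4)$.

(b) We have $\kappa(G)\asymp\operatorname{tr}E\,\mathrm{Cov}(v\mid x,y)=E[\|x\|^2(1-\|\pi\|^2)]$. The factor $1-\|\pi\|^2$ lies between $1-\max_h\pi_h$ and twice that number. Given $x$, the mean of $1-\max_h\pi_h$ is the Bayes error. This error lies between $2\omega_0$ and $H$ times $\max_{h\ne g}\bar\Phi(\|(\Theta_h-\Theta_g)x\|/2)$, by a two-point test and by the nearest center rule respectively. This proves (3), and (4) gives the last claim. ∎

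Let $\mathcal C^*$ be the set of sums of $2m$ elements of $\mathcal C$, and put $W(w)=\sup\{\langle w,u\rangle:u\in\mathcal C^*,\|u\|\le1\}$.

**Lemma A.2** *For $w\sim N(0,I_q)$, we have $EW(w)\le C\sqrt d$.*

**Proof** For each $u\in\mathcal C^*$ there is a set $S$ of $s'=\min(2ms,p)$ nodes with two properties. On edges not inside $S$, the vector $u$ is constant. Inside $S$, it agrees with the off-diagonal part of a symmetric matrix $B$ of rank at most $2mR+1$.

Fix $S$. The constant part contributes at most $1$ to the expected supremum. Split $S$ into $S_1,S_2$ by fair coins, so that each edge is cut with probability $1/2$. For $\|u\|\le1$, the contribution from inside $S$ is

$$2E_{\rm split}\langle w_{S_1\times S_2},B_{S_1\times S_2}\rangle\le2\sqrt{2mR+1}\;E_{\rm split}\|w_{S_1\times S_2}\|_{op}.$$

Its mean is at most $C\sqrt{sR}$. The supremum for a fixed $S$ is 1-Lipschitz in $w$. By Gaussian concentration, maximizing over $S$ adds at most $\{2\log\binom p{s'}\}^{1/2}\le C\{s\log(ep/s)\}^{1/2}$. ∎

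The next lemma uses a compactness argument in the manner of Chen (1995). Let $f_G$ denote the density of $(x,y)$.

**Lemma A.3** *For regular $G,G'$ in any dimension,*

$$C^{-1}\min\{1,\varrho(G,G')\}\le\mathcal D(f_G,f_{G'})\le C\varrho(G,G').$$

**Proof** The upper bound holds for the laws of $(x,y,c)$, hence for their marginals.

For the lower bound, first consider Gaussian location mixtures $f,f'$ with at most $H$ atoms, weights at least $\omega_0$ and separation at least a fixed $\epsilon$. We claim that $\|f-f'\|_1/\min(1,\varrho)$ is bounded below. By sufficiency and rotation, we may work in $\mathbb R^{2H}$.

Suppose the ratio tends to zero along a sequence. Translate any one atom of either mixture to the origin. Pass to a subsequence on which the weights converge and every atom converges or escapes to infinity. By Fatou's lemma, the pointwise limits of $f$ and $f'$ agree. Gaussian densities with distinct centers, together with their first partial derivatives, are linearly independent. Hence exactly one atom of the other mixture tends to the origin, and it has the same limiting weight. Repeating this for every atom gives $\varrho\to0$.

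Now center at an atom attaining the maximum in $\varrho$. Along a further subsequence, $(f-f')/\varrho$ converges pointwise to a nontrivial linear combination of those independent functions. This contradicts Fatou's lemma and proves the claim.

Finally, apply (4) with $\alpha=1/(4H^2)$ to all differences among the atoms of $G$ and $G'$. On a set of $x$ of mass at least $1/2$, both conditional mixtures have separation at least $\epsilon$, and their distance is at least $\epsilon\varrho(G,G')$. Integrate the claim over this set. ∎

**Lemma A.4** *Let $\mathcal C$ be any subset of a Euclidean space that is closed under scalar multiplication and satisfies $EW\le\sqrt D$, where $1\le D=O(N)$. Uniformly over regular $G$ with columns in $\mathcal C$, the following can be computed from $N$ unlabelled subjects.*

*(a) Matrices $\hat\Theta_1,\dots,\hat\Theta_H$ such that $\max_h\min_g\|\hat\Theta_g-\Theta_h\|\le C$ with probability tending to one.*

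*(b) If $D=o(N)$, a regular $\hat G$ with columns in $\mathcal C$ and $\varrho(\hat G,G)=O_P(\sqrt{D/N})$.*

**Proof** (a) Minimize $\sum_i\min_g\|y_i-\hat\Theta_gx_i\|^2$, to within $1$, over matrices with columns in $\mathcal C$. Let $\hat c_i$ be the resulting labels. Comparison with the truth gives

$$Q:=\sum_i\|(\hat\Theta_{\hat c_i}-\Theta_{c_i})x_i\|^2\le1+2\sum_i\langle w_i,(\hat\Theta_{\hat c_i}-\Theta_{c_i})x_i\rangle.\tag{5}$$

For each set $I$ of subjects, let $X_I$ and $w_I$ have rows $x_i^\top$ and $w_i^\top$, $i\in I$. Choose an orthonormal basis $u_{I,l}$ of the column space of $X_I$. Given the predictors, each $w_I^\top u_{I,l}$ is standard normal, and there are at most $m2^N$ of them. By Gaussian concentration, all satisfy $W(w_I^\top u_{I,l})\le\sqrt D+2\sqrt N$ with probability tending to one.

On the cell $I=\{i:c_i=h,\hat c_i=g\}$, put $A=\hat\Theta_g-\Theta_h$. This cell contributes $\sum_l\langle w_I^\top u_{I,l},AX_I^\top u_{I,l}\rangle$ to the last sum in (5). Each $AX_I^\top u_{I,l}$ lies in $\mathcal C^*$ and has norm at most $\sqrt Q$. Thus $Q\le1+C\sqrt{NQ}$, so $Q\le CN$.

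With probability tending to one, every true cluster contains a cell of at least $\omega_0N/(2H)$ subjects. Take $\alpha=\omega_0/(8H)$ in (4). By the uniform law of large numbers for slabs, each such slab contains at most $\omega_0N/(4H)$ subjects with probability tending to one. For that cell we get $Q\ge C^{-1}N\|A\|^2$, which proves (a).

(b) We use the theorem of Le Cam (1973) and Birgé (1983). Suppose that, for all $t>0$, every Hellinger ball of radius $2t$ in a family of laws is covered by $\exp(D')$ balls of radius $t$, where $D'\ge1$. Then an estimator with values in the family attains $E\mathcal D^2\le CD'/N$ uniformly from $N$ independent observations.

Apply (a) to half of the sample. Consider the admissible measures whose atoms all lie within $C$ of some $\hat\Theta_g$. This family contains $G$ with probability tending to one. By Sudakov's inequality, the admissible atoms within distance $t$ of a given one are covered by $\exp(CD/\epsilon^2)$ balls of radius $\epsilon t$.

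By Lemma A.3, a Hellinger ball of small radius $2t$ lies in a $\varrho$-ball of radius $Ct$. For $t$ bounded below, we cover the whole family instead. In both cases the covering condition holds with $D'=CD$. Apply the theorem to the other half of the sample, and then Lemma A.3. ∎

Suppose $\kappa_n\to0$, so that $\mathrm{sep}(G)\to\infty$. From any sample of size of order $n$ we can then compute a pilot with $\hat G$ regular and

$$\tau:=\max_h\|(I-P)\Theta_h\|=O_P(\sqrt{d/n}),\qquad\varrho(\hat G,G_{\mathcal V})=O_P(n^{-1/2}).\tag{6}$$

Indeed, let $\mathcal V$ be spanned by the columns of the atoms estimated from half of that sample. For this use Lemma A.4(a) if $d\asymp n$, and Lemma A.4(b) if $d=o(n)$. Then $G_{\mathcal V}$ is regular with probability tending to one. Project the other half on $\mathcal V$, and apply Lemma A.4(b) with $\mathcal C=\mathcal V$ and $D=Hm$.

In the next two lemmas, $\kappa_n\to0$ and $N\asymp n$. The pilot is nonrandom, with $\tau=O(1)$ and $\varrho:=\varrho(\hat G,G_{\mathcal V})=O(n^{-1/2})$. Its atoms are indexed to match those of $G$, and $\pi$ denotes the law of $c$ given $(x,z)$.

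**Lemma A.5** *$N\,E\,\mathcal D^2(\pi,\hat\pi)\to0$.*

**Proof** Interpolate weights and atoms linearly, from $G_{\mathcal V}$ at $t=0$ to $\hat G$ at $t=1$. Let $f_t$, $E_t$ and $\pi_t$ be the corresponding density, expectation and membership probabilities. Put

$$\lambda_t(h)=\log\omega_{h,t}-\|z-\Theta_{h,t}x\|^2/2,\qquad V_t=\mathrm{Var}_{\pi_t}(\dot\lambda_t).$$

Then $\|\partial_t\sqrt{\pi_t}\|^2=V_t/4$, so $\mathcal D^2(\pi,\hat\pi)\le\frac14\int_0^1V_t\,dt$.

Under $E_t$, draw $c,c'$ independently from $\pi_t$. Each has the joint law of a true label with $(x,z)$. Hence $\dot\lambda_t(c)$ and $\dot\lambda_t(c')$ have $L^8$ norm at most $C\varrho$. By Jensen and Cauchy–Schwarz,

$$E_tV_t^2\le E_t\{\dot\lambda_t(c)-\dot\lambda_t(c')\}^4\le C\varrho^4\,\mathbb P_t(c\ne c')^{1/2}.$$

This is $o(n^{-2})$ uniformly in $t$, by Lemma A.1(b). Also $E_t(f_0/f_t)^2\le C$, since this holds for the labelled laws. Cauchy–Schwarz gives $E_0V_t=o(1/n)$ uniformly in $t$. ∎

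**Lemma A.6** *Suppose $j\to\infty$ and $(1+\eta)\exp(\tau^2)N\kappa_n\le j\le N$. Then the output of Section 4 is within $o(1)$, in total variation, of $N-j$ labelled subjects from (1).*

**Proof** *The labels.* By Lemma A.5, the laws of $(x_i,z_i,\tilde c_i)_{i\le N}$ and $(x_i,z_i,c_i)_{i\le N}$ are within $o(1)$ of each other.

*The covariance.* Given $(x,z)$, the possible means of $y-z$ differ by at most $2\tau$. Lemma A.1(a) therefore gives

$$E\,\mathrm{Cov}(v\mid x,z)\preceq\exp(\tau^2)\kappa_n\Sigma.\tag{7}$$

Let $M_i=\tilde v_i\tilde v_i^\top-\hat v_i\hat v_i^\top$, so that $EM_i=E\,\mathrm{Cov}_{\hat\pi}(v)$. For a unit vector $a$, the triangle inequality gives

$$\mathrm{sd}_{\hat\pi}(a^\top v)\le\mathrm{sd}_\pi(a^\top v)+2\mathcal D(\pi,\hat\pi).$$

With (7) and Lemma A.5, this yields $N\,EM_1\preceq j\{(1+\eta)^{-1}+o(1)\}\Sigma$. Since $\|M_i\|\le2\|\tilde v_i-\hat v_i\|$, we also have

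$$E\Big\|\sum_i(M_i-EM_i)\Big\|^2\le4N\operatorname{tr}EM_1=O(j).$$

By the first step and the law of large numbers,

$$J-\tilde X^\top\tilde X=\sum_{i>N-j}\tilde v_i\tilde v_i^\top-\sum_{i\le N}M_i\succeq j\Big\{\frac{\eta}{1+\eta}-o_P(1)\Big\}\Sigma.$$

Likewise $J\succeq N\{\eta/(1+\eta)-o_P(1)\}\Sigma$. The construction is thus well defined with probability tending to one.

*The mean.* Put $\Psi=(I-P)[\Theta_1,\dots,\Theta_K]$, so that $y_i-z_i=\Psi v_i+(I-P)w_i$. Condition on all $(x_i,z_i,c_i,\tilde c_i)$. In an orthonormal basis of $\mathcal V^\perp$, the rows of $T$ are independent Gaussians with covariance $J^{-1}$. The conditional mean of $T$ is

$$\Psi+\Psi\Gamma J^{-1},\qquad\Gamma=\sum_i(v_i-\hat v_i)\hat v_i^\top.$$

Replacing this mean by $\Psi$ costs at most $\|\Psi\Gamma J^{-1/2}\|$ in total variation.

Let $\bar v_i=E(v_i\mid x_i,z_i)$. The sum $\sum_i(v_i-\bar v_i)\hat v_i^\top$ has independent centered terms, and its second moment is $O(N\kappa_n)=o(N)$ by (7). The sum $\sum_i(\bar v_i-\hat v_i)\hat v_i^\top$ has expected norm at most $2N\,E\mathcal D(\pi,\hat\pi)=o(\sqrt N)$. Hence $\Gamma=o_P(\sqrt N)$. As $\|\Psi\|=O(1)$, the cost is $o_P(1)$.

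After the replacement, the vectors $T\tilde v_i+\zeta_i$ are conditionally independent with laws $N(\Psi\tilde v_i,I-P)$. This is the law of $y_i-z_i$ in model (1), given $(x_i,z_i)$ and the label $\tilde c_i$. The first step completes the proof. ∎

We next construct the prior for the lower bounds. Choose a member of $\mathcal G_n$ whose missing information $\kappa$ is at least $(1-1/n)\kappa_n$. Let $a=(a_h)$ attain (2), normalized so that $b=a_c^\top x$ has $Eb^2=1$. Then $|b|\le C$.

The columns of the atoms span at most $Hm$ dimensions. Map this span isometrically into the coordinates of the edges joining node 1 to $Hm$ reserved nodes. Call the resulting atoms $\Theta^0_h$. Neither $\kappa$ nor $a$ changes.

Choose $R_0=\lfloor R/2\rfloor$ hub nodes, including node 1 and excluding the reserved nodes. From the remaining nodes form $t=\lfloor s/4\rfloor$ disjoint groups of size $\ell=\lfloor p/s\rfloor$. This is possible for large $n$. Draw $\xi\in\mathbb R^q$ by picking one node uniformly from each group, and placing independent signs $\pm r/\sqrt{R_0t}$ on the edges between the hubs and the picked nodes. Thus $\|\xi\|=r$.

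Let $G_\xi$ have the original weights and the atoms $\Theta_h^0+\xi a_h^\top$. Each column is supported on edges that touch a hub, so its matrix has rank at most $2R_0\le R$. It involves at most $R_0+Hm+t\le s$ nodes. Distances between cluster means have not decreased, so $G_\xi\in\mathcal G_n$. The map $\xi\mapsto G_\xi$ is injective.

For independent copies $\xi,\xi'$ and fixed $\gamma\in(0,1)$,

$$\mathbb P(\langle\xi,\xi'\rangle>\gamma r^2)\le\min\{\exp(-\gamma^2R_0t/2),\,2^t\ell^{-\gamma t}\}\le\exp(-d/C_\gamma).\tag{8}$$

The first bound is Hoeffding's inequality. The second holds because at least $\gamma t$ picked nodes must coincide. For the last inequality, note that $d\asymp R_0t+t\log\ell$. If $\gamma\log\ell\ge2\log2$, the second bound is at most $\ell^{-\gamma t/2}$. Otherwise $t\log\ell\le C_\gamma R_0t$, and the first bound suffices.

Under $G_\xi$, write $z$ for the reserved coordinates of $y$, and $y^\perp=b\xi+w^\perp$ for the others. The law of $(x,z,c)$ does not involve $\xi$, and $E\,\mathrm{Var}(b\mid x,z)=\kappa$. Let $\mathbf c=(c_i)_{i\le n}$, $X=(x_i,z_i)_{i\le n}$ and $Y=(y_i^\perp)_{i\le n}$. Let $L_N$ denote the first $N$ subjects with their labels.

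For $N\ge n/2$, the sample $L_N$ can be recovered from $O_N$ with probability $1-o(1)$. It suffices to match the least squares coefficients of each block, on the reserved edges, to the known $\Theta^0_h$.

**Lemma A.7** *For each $\epsilon>0$ there is $\theta>0$ such that, for all large $n$ and all $0<r^2\le\theta d/n$, we have $r\le1$ and the conditional mutual information satisfies*

$$I(\xi;\mathbf c\mid U_n)\ge(1-\epsilon)\,n\kappa r^2/2.$$

**Proof** Since $d=O(n)$, a small $\theta$ ensures $r\le1$. The labels are independent of $\xi$ given $X$, so the chain rule gives

$$I(\xi;\mathbf c\mid U_n)=I(\mathbf c;Y\mid X,\xi)-I(\mathbf c;Y\mid X).\tag{9}$$

For standard normal $w$, Guo *et al.* (2005) show that $I(b;rb+w)=\frac12\int_0^{r^2}E\,\mathrm{Var}(b\mid\sqrt u\,b+w)\,du$. Apply this and Lemma A.1(a) conditionally on $(x,z)$. The first term in (9) is then at least $\exp(-Cr^2)\,n\kappa r^2/2$.

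The labels are mutually independent given $X$, so

$$I(\mathbf c;Y\mid X)\le\sum_iI(c_i;Y\mid X,\mathbf c_{-i})=n\,I(c_n;y_n^\perp\mid x_n,z_n,L_{n-1}).$$

Condition on $(x_n,z_n,L_{n-1})$. Then $b=b_n$ and $\xi$ are independent, with means $\bar b$ and $\bar\xi=E(\xi\mid L_{n-1})$. Let $f_u$ be the conditional density of $u\xi+w^\perp$. The conditional information is at most $E_b\int(f_b-f_{\bar b})^2/f_{\bar b}$. By Jensen's inequality, $f_{\bar b}\ge C^{-1}\varphi(\cdot-\bar b\bar\xi)$.

For two conditionally independent copies $\xi,\xi'$, put

$$\Lambda(u,u')=\int\frac{f_uf_{u'}}{\varphi(\cdot-\bar b\bar\xi)}=E\exp\langle u\xi-\bar b\bar\xi,\,u'\xi'-\bar b\bar\xi\rangle.$$

For bounded $u,u'$, differentiation gives $\partial_u\partial_{u'}\Lambda=E\langle\xi,\xi'\rangle+O(r^4)=\|\bar\xi\|^2+O(r^4)$. Integrating both variables from $\bar b$ to $b$ yields

$$\int(f_b-f_{\bar b})^2/f_{\bar b}\le C(b-\bar b)^2(\|\bar\xi\|^2+r^4).$$

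Since $(x_n,z_n)$ is independent of $L_{n-1}$, we obtain $I(\mathbf c;Y\mid X)\le Cn\kappa(E\|\bar\xi\|^2+r^4)$.

Now let $\xi$ be the truth and $\xi'$ a draw from the posterior given $L_{n-1}$. Then $E\|\bar\xi\|^2=E\langle\xi,\xi'\rangle$. Comparison with the law at $\xi=0$ gives $I(\xi;\xi')\le I(\xi;L_{n-1})\le nr^2/2$. By (8) and data processing, the event $\langle\xi,\xi'\rangle>\gamma r^2$ has probability at most $C_\gamma(nr^2/2+\log2)/d$. Therefore

$$I(\mathbf c;Y\mid X)\le Cn\kappa r^2\{\gamma+r^2+C_\gamma(\theta+1/d)\}.$$

Choose $\gamma$ small, then $\theta$ small, and use $d\to\infty$ in (9). ∎

### Proof of Theorem 3.1

*Part (i).* Split the subjects as evenly as possible into halves $A$ and $B$, and split $k=j_A+j_B$ likewise. Compute a pilot from $A$, and transform $B$ with $j=j_B$.

By (6), the pilot satisfies the bounds required in Lemma A.6 with probability arbitrarily close to one. If $n\kappa_n=o(k)$, the condition on $j$ holds for every bounded $\tau$. If $d=o(n)$ and $k\ge(1+\eta)n\kappa_n$, then $\tau=o_P(1)$ and the condition holds with $\eta/2$ in place of $\eta$.

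Conditioning on $A$ shows that, at a cost of $o(1)$, the output may be replaced by a true oracle sample *independent of $A$*. This sample has at least $n/5$ subjects for large $n$. Compute a second pilot from it, and transform $A$ with $j=j_A$. By Lemma A.6 again, the two outputs are jointly within $o(1)$ of two independent oracle samples of total size $n-k$.

It remains to join the two partitions. Given the labels, each block is a sample from a single cluster. Lemma A.4(a) with $H=1$ estimates its atom within $C$. Merge blocks whose estimates are within $2C$. Since the separation diverges, this is correct with probability tending to one.

*Part (ii).* Use the prior above, with $\epsilon=\eta/2$ and $r^2=\theta d/n$ in Lemma A.7. The subjects are independent given $\xi$, so $I(\xi;L_n)-I(\xi;L_{n-k})\le kr^2/2$. Hence, for large $n$,

$$g:=I(\xi;L_{n-k})-I(\xi;U_n)\ge\{(1-\eta/2)n\kappa-k\}r^2/2\ge\eta\theta\kappa_nd/5.\tag{10}$$

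We convert this gap into a deficiency bound by an information spectrum argument, in the style of Verdú and Han (1994). Let $\iota_U(\xi,U_n)$ and $\iota_L(\xi,L_{n-k})$ be the log ratios of the posterior to the prior probability of $\xi$. Their means are the two mutual informations in (10).

We first show that both have variance at most $Cd$. Let $\iota$ denote either one. Permutations within groups and sign changes of edges preserve the prior and act transitively on its support. The law of $\iota$ given $\xi$ is thus the same for all $\xi$, and we may fix $\xi$.

Deleting subject $i$ changes $\iota$ by $\log\int\mathcal L_{\xi'}\,\mu_i(d\xi')$. Here $\mu_i$ is the posterior from the other subjects, and $\mathcal L_{\xi'}$ is the likelihood ratio of $\xi'$ to $\xi$ for subject $i$. The function

$$\psi(u)=(u-1)^2+\{\max(-\log u,0)\}^2$$

is convex and dominates $\log^2u$. By Jensen's inequality, the mean squared change is at most $\max_{\xi'}E\psi(\mathcal L_{\xi'})$. Revealing the label can only increase this convex divergence. Given the label and predictor, $\log\mathcal L_{\xi'}\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma=|b|\,\|\xi-\xi'\|\le Cr$. Thus $E\psi(\mathcal L_{\xi'})\le Cr^2$. The Efron–Stein inequality gives $\mathrm{Var}(\iota)\le Cnr^2\le Cd$.

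Now suppose that a randomized map sends $\mathcal U_n$ to $\mathcal O_{n-k}$ with error at most $\delta$. Naming the blocks gives an output $\tilde L$ whose law is within $\delta+o(1)$ of that of $L_{n-k}$, for each $\xi$. Couple it with a variable $L$ that has the latter law given $\xi$, so that $\mathbb P(L\ne\tilde L)\le\delta+o(1)$.

Weighting by $\exp(-\iota_U)$ makes $\xi$ independent of $U_n$, and hence of $\tilde L$. Therefore

$$E\exp\{\iota_L(\xi,\tilde L)-\iota_U(\xi,U_n)\}=1.$$

By Markov's inequality, the variable $F=\iota_L(\xi,L)-\iota_U(\xi,U_n)$ satisfies $\mathbb P(F>g/2)\le\delta+\exp(-g/2)+o(1)$. It has mean $g$ and variance at most $Cd$. Cantelli's inequality now gives

$$\delta\ge\frac{g^2}{g^2+Cd}-\exp(-g/2)-o(1).$$

If $\liminf\kappa_n^2d>0$, then (10) gives $g\to\infty$ and $\liminf g^2/d>0$. If $\kappa_n^2d\to\infty$, it gives $g^2/d\to\infty$. Both claims follow. ∎

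### Proof of Theorem 3.2

Necessity follows from Theorem 3.1(ii) with $k=0$, along a subsequence.

For sufficiency, choose $k\to\infty$ with $n\kappa_n=o(k)$ and $k=o(n/\sqrt d)$. By Theorem 3.1(i), it is enough to extend an oracle sample from $n-k$ to $n$ subjects. We combine the learning and sufficiency arguments of Axelrod *et al.* (2024).

Use the first $\lfloor n/2\rfloor$ subjects to estimate the weights by block proportions, and the atoms by Lemma A.4 applied to each block. The errors are $O_P(n^{-1/2})$ and $O_P(\sqrt{d/n})$ respectively. Generate $k$ labelled subjects from the fitted model, and pool them with the unused real subjects. In each cluster of the pool, keep the least squares fit and redraw the residuals from their parameter-free Gaussian law. Return the pool together with the first $\lfloor n/2\rfloor$ subjects.

Condition on those first subjects. The artificial labels are within $O_P(\sqrt{k/n})=o_P(1)$ of their correct law. Let $N_h$ be the sum of $x_ix_i^\top$ over cluster $h$ of the pool, and $N_h^*$ the sum over its artificial members. Given labels and predictors, the least squares coefficient is Gaussian with the correct covariance. Its standardized bias is

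$$\|(\hat\Theta_h-\Theta_h)N_h^*N_h^{-1/2}\|=O_P\big(\sqrt{d/n}\cdot k/\sqrt n\big)=o_P(1).$$

The output is therefore within $o(1)$ of $O_n$ in total variation. ∎

### Proof of Theorem 3.3

*(a) implies (b).* Give each half of the sample a pilot computed from the other half, and draw labels as in step 1 of Section 4. Match the atoms of the two pilots by proximity. By (6) and the diverging separation, the matching is correct with probability tending to one.

Given $U_n$, the true labels are independent with laws $\pi_i^*=\mathbb P(c_i\in\cdot\mid x_i,y_i)$. The drawn labels are independent with laws $\hat\pi_i$. It is thus enough to show that $\sum_i\mathcal D^2(\pi_i^*,\hat\pi_i)\to0$ in probability, and we may treat the halves separately.

Given the pilot, Lemma A.5 controls $\mathcal D(\pi_i,\hat\pi_i)$. By (7),

$$E\mathcal D^2(\pi^*,\pi)\le I(c;y-z\mid x,z)\le\tfrac12E\|\Psi(v-\bar v)\|^2\le C\tau^2\exp(\tau^2)\kappa_n.$$

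By (6), the sum of these terms over subjects is $O_P(\kappa_nd)=o_P(1)$.

*(b) implies (c).* Let $\epsilon_n$ be the supremum in (b). Under any prior, $\tilde{\mathcal P}_n$ is independent of $G$ given $U_n$. Consider the law of $(G,U_n,\mathcal P_n)$, and the law obtained from it by redrawing $G$ from $\Pi(\cdot\mid U_n)$. Both are within $\epsilon_n$ of the law of $(G,U_n,\tilde{\mathcal P}_n)$. Their distance is the expectation in (c), which is therefore at most $2\epsilon_n$.

*(c) implies (a).* Suppose that $\kappa_nd$ stays away from zero along a subsequence. Use the prior of Lemma A.7 with $\epsilon=1/2$ and $r^2=\alpha/(n\kappa)$. Here $\alpha>0$ is a constant small enough that $r^2\le\theta d/n$. Put

$$F=\log\frac{\Pi(\xi\mid L_n)}{\Pi(\xi\mid U_n)}=F_1-F_2,\qquad F_1=\log\frac{\mathbb P(\mathbf c\mid U_n,\xi)}{\mathbb P(\mathbf c\mid X)},\quad F_2=\log\frac{\mathbb P(\mathbf c\mid U_n)}{\mathbb P(\mathbf c\mid X)}.$$

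Lemma A.7 gives $EF\ge\alpha/4$.

Since $L_n$ is recoverable from $O_n$ with probability $1-o(1)$, the argument of the previous paragraph shows that their posteriors are within $o(1)$ in expectation. Hence (c) implies $F\to0$ in probability.

On the other hand, $E\exp(-F_2)\le1$. Let $b,b'$ be independent copies given $(x,z)$. Convexity of $u\mapsto1/u$ gives

$$E\exp(F_1)\le\big[E\exp\{r^2(b-b')^2\}\big]^n\le(1+C\kappa r^2)^n\le\exp(C\alpha).$$

By Cauchy–Schwarz, $E\exp(F/2)$ is bounded. The positive part of $F$ is thus uniformly integrable, so $\limsup EF\le0$. This is a contradiction. ∎

### Proof of Corollary 3.4 and Proposition 3.5

Put $t=|x|\Delta/2$. By (3), $\kappa_n\asymp E[x^2\bar\Phi(t)]$, which is bounded below for bounded $\Delta$. As $\Delta\to\infty$, it equals $\exp\{-(1+o(1))x_*^2\Delta^2/8\}$ in case (i). In case (ii), a change of variables shows that it has order $\Delta^{-3}$. Theorems 3.1–3.3 give the corollary.

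For the proposition, the vectors $u_\pm=(\beta_1\pm\beta_2)/\Delta$ are orthonormal, and $\beta_2/\|\beta_2\|=(u_+-u_-)/\sqrt2$. Given $x$, the variable $S=\mathrm{sign}(x)\langle y,u_-\rangle$ is an equal mixture of $N(\pm t,1)$, and $\hat c=1$ exactly when $S>0$. Also $\mathrm{sign}(x)\langle y,u_+\rangle=t+w'$, with $w'$ an independent standard normal. Hence

$$Z=\frac{\sum_i1\{S_i>0\}\,|x_i|\,(t_i-S_i+w_i')}{(2\sum_i1\{S_i>0\}x_i^2)^{1/2}}.$$

The summands in the numerator have bounded second moments, because $E(|S|-t)^2\le1$. Their mean is $-\mu$, where

$$\mu=E\big[|x|\{\varphi(t)-t\bar\Phi(t)\}\big]>0.$$

The denominator is $(1+o_P(1))(nEx^2)^{1/2}$. Thus $Z\to-\infty$ whenever $\sqrt n\,\mu\to\infty$. The quantity $\mu$ is bounded below for bounded $\Delta$. As $\Delta\to\infty$, it equals $\exp\{-(1+o(1))x_*^2\Delta^2/8\}$ in case (i), and has order $\Delta^{-2}$ in case (ii). This proves the proposition.

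For the last row of Table 1, take the same two clusters and put $\varepsilon=E\bar\Phi(t)$. Even with $G$ known, the best rule recovers the partition with probability $(1-\varepsilon)^n+\varepsilon^n$. Exact recovery therefore requires $n\varepsilon\to0$. Here $\varepsilon$ has the same exponent as above in case (i), and has order $\Delta^{-1}$ in case (ii). ∎
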